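# The Optimal Critical Coupling of a Neural Network with $n$-State Adapting Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much neuronal noise an attractor network can tolerate when its synapses have $n$ states and never stop adapting. For a diluted network with $K$ inputs per neuron, Lattanzi, Nardulli, Pasquariello and Stramaglia found the critical couplings $K\beta_c\simeq2.017$ ($n=2$) and $1.8$ ($n=3$). We optimize their flow equations over all irreducible $n$-state Markov rules that treat all patterns alike. For each fixed $K\ge10$, and for $K=\infty$, the best value of $K\beta_c$ exceeds that of perfect frozen synapses by $(4C_K+o(1))(\ln n/n)^2$ as $n\to\infty$. The constant $C_K$ is explicit, with $C_\infty=1/3$. The lower bound covers non-stationary retrieval, and a star-shaped synapse attains it. The gap is of order $n^{-1/2}$ for the original rule, and of order $\ln n/n$ for the best rule driven by the Hebbian product $s_is_j$ alone. For $K\to\infty$ and vanishing transition probability, the same threshold governs the homogeneous retrieval states of the microscopic diluted network that outlast many synaptic updates.

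## 1. Introduction.

When the synapses of an attractor network remain plastic during retrieval, thermal noise acts twice. It disturbs the neurons, and the disturbed neurons teach wrong values to the synapses. Lattanzi *et al.* [1] described this feedback by flow equations, for the stochastic $n$-state synapses of Amit and Fusi [2]. At large $K$ they found retrieval for $K\beta>2.017$ if $n=2$ and for $K\beta>1.8$ if $n=3$. Perfect frozen synapses need only $K\beta>1$. Later work found that faster learning lowers the critical temperature further [3]. Here we determine how far the gap can be closed by designing the synapse.

Limits on multistate synapses are known for a different quantity, the decay of a memory trace under externally imposed plasticity [4,5]. The closest mathematical result is the Hellman–Cover theorem on testing two hypotheses with an $n$-state automaton [6], together with related sensitivity bounds for Markov chains [7]. For more hypotheses see [8]. The Hellman–Cover bound and automaton settle the rules driven by $s_is_j$. For general rules, bounds of this kind give the order of magnitude of our lower bound but not its constant. We obtain the constant from an inequality that controls several perturbations of a Markov chain at once.

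The network has $N$ neurons $s_i=\pm1$, each with $K$ inputs. A *rule* consists of a set $\Omega$ of $n\ge2$ states, efficacies $J:\Omega\to[-1,1]$, and four stochastic matrices $P_u$, $u=(u_1,u_2)\in\{\pm1\}^2$. All variables are updated in parallel, with independent noise. The neuron $s_i(t+1)$ has conditional mean $\tanh\beta h_i(t)$, where
$$h_i(t)=\sum_jJ(\alpha_{ij}(t))\,s_j(t).$$
With probability $q$, the synaptic state $\alpha_{ij}$ makes a transition according to $P_{(s_i(t),s_j(t))}$. Every rule is required to have two properties.

* **Irreducibility.** The matrix $\sum_uP_u$ is irreducible, so a synapse never freezes.
* **Symmetry.** For each $g\in\{\pm1\}^2$ there is a permutation $\sigma_g$ of $\Omega$ with $J(\sigma_g\alpha)=g_1g_2J(\alpha)$ and $P_{gu}(\sigma_g\alpha,\sigma_g\alpha')=P_u(\alpha,\alpha')$. Here $gu$ is the componentwise product.

A *product rule* is one in which $P_u$ depends only on $u_1u_2$. The rule of [1] is a product rule, which we call the *counter*. It has $\Omega=\{1,\dots,n\}$, $J(\alpha)=(n+1-2\alpha)/(n-1)$, and transitions $\alpha\to\alpha-u_1u_2$, clipped at the ends.

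By symmetry, the substitution $s_i\to\xi_is_i$, $\alpha_{ij}\to\sigma_{(\xi_i,\xi_j)}^{-1}\alpha_{ij}$ turns any pattern $\xi$ into $\xi\equiv1$. Let $m_t$ be the overlap and $\rho_t$ the synaptic distribution in these variables, and put $b=K\beta$. For a general rule the flow equations of [1] read
$$\rho_{t+1}=\rho_t(I+qQ_{m_t}),\qquad m_{t+1}=\Phi(m_t,\rho_t),\tag{1}$$
where
$$Q_m=\sum_up_u(m)(P_u-I),\qquad p_u(m)=\tfrac14(1+u_1m)(1+u_2m),$$
$$\Phi(m,\rho)=\mathbb E\tanh\Big(\frac bK\sum_{j=1}^KJ(\alpha_j)s_j\Big).$$
In the last formula all variables are independent, $\alpha_j$ has law $\rho$, and $s_j$ has mean $m$. We write $\rho(f)=\sum_\alpha\rho(\alpha)f(\alpha)$. For $K=\infty$ we set $\Phi(m,\rho)=\tanh(bm\rho(J))$.

A rule *retrieves* at coupling $b>0$ if some solution of (1) has $\liminf m_t>0$. The solution need not converge. The *critical coupling* is the infimum of such $b$.

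The benchmark is the map $F_b(m)$ obtained from $\Phi$ by freezing every efficacy at $1$. Define
$$a(b)=F_b'(0),\qquad a(b_0)=1,\qquad C_K=-\frac{F_{b_0}'''(0)}{6a'(b_0)}.$$
Lemma 1 below shows that $1\le b_0<6/5$ and $C_K>0$. For $K=\infty$ we have $b_0=1$ and $C_\infty=1/3$.

**Theorem 1.** *Fix $10\le K\le\infty$ and $0<\eta<1$. For $n\ge n_0(K,\eta)$ and every $q\in(0,1]$, the flow equations have the following properties.*

*(a) No rule with at most $n$ states retrieves if $b\le b_0+(2-\eta)^2C_K(\ln n/n)^2$.*

*(b) The star rule of Section 4, which has at most $n$ states, has a stationary solution with $m>0$ whenever*
$$b_0+(2+\eta)^2C_K(\ln n/n)^2\le b\le6/5.$$
*In this range, suppose that the pattern is imposed for $\lceil n\ln n/q\rceil$ steps, starting from any synaptic distribution. Then every cue of overlap at least $m_*=(2+\eta/2)\ln n/n$ gives $m_t\ge m_*$ at all later times.*

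For $K=\infty$ the optimal critical coupling is therefore
$$K\beta_c=1+\Big(\frac43+o(1)\Big)\Big(\frac{\ln n}{n}\Big)^2.\tag{2}$$

**Theorem 2.** *Fix $10\le K\le\infty$ and let $n\to\infty$. Uniformly in $q\in(0,1]$, the infimum of the critical couplings of product rules with at most $n$ states is $b_0+(C_K/2+o(1))\ln n/n$. The critical coupling of the counter is $b_0+\Theta(n^{-1/2})$.*

Product rules lose because the overlap is small near the transition. The product $s_is_j$ has bias $m^2$, while each neuron has bias $m$. The optimal synapse gathers evidence on the pair $(\xi_i,\xi_j)$ and multiplies only afterwards.

Section 2 studies the equation for the overlap. Section 3 proves the lower bound, and Section 4 constructs the star rule. Section 5 treats product rules. Section 6 returns to the microscopic network, where correlations are present. Section 7 contains the conclusions.

## 2. Conditions for retrieval.

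In the proofs of Theorems 1 and 2 we take $10\le K\le\infty$ and $0<b\le6/5$. Implicit constants may depend on $K$ and $\eta$, but not on $n$, $q$ or the rule. The *synaptic error* is $\varepsilon(\rho)=1-\rho(J)$.

**Lemma 1.** *For $0\le m\le1$,*
$$\frac b{60}\,m\,\varepsilon(\rho)\le F_b(m)-\Phi(m,\rho)\le2m\,\varepsilon(\rho).\tag{3}$$
*On $[0,1]$ the odd function $F_b$ is increasing and strictly concave, and it is nondecreasing in $b$. Moreover $F_b'''(0)<0$, $a'>0$, and $a(1)\le1<a(6/5)$.*

*Proof.* We treat finite $K$. For $K=\infty$, (3) follows from the mean value theorem and the rest is immediate.

Let $f=\mathbb E\tanh(\beta\sum_jJ_js_j)$ with fixed $J_j\in[-1,1]$. Put $X=\sum_{j\ge2}J_js_j$ and
$$y_\pm(x)=\tfrac12\big[\operatorname{sech}^2\beta(x+J_1)\pm\operatorname{sech}^2\beta(x-J_1)\big].$$
Averaging over $s_1$ gives
$$\partial f/\partial J_1=\beta\,[\,m\,\mathbb Ey_+(X)+\mathbb Ey_-(X)\,].$$
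We have $\operatorname{sech}^2b\le y_+(X)\le1$. The function $y_-$ is odd and $2\beta^2$-Lipschitz. Couple each $s_j$ to an unbiased spin at mean distance $m$. This gives $|\mathbb Ey_-(X)|\le2b^2m/K\le0.288\,m$. Since $\operatorname{sech}^2(6/5)>0.305$, every partial derivative of $f$ lies between $\beta m/60$ and $1.3\,\beta m$. Integrating from $(J(\alpha_j))_j$ to $(1,\dots,1)$ and averaging over the $\alpha_j$ gives (3).

Let $S_k$ be a sum of $k$ independent spins of mean $m$, so that $F_b=\mathbb E\tanh\beta S_K$. This is increasing in $m$. It is nondecreasing in $\beta$ because, for $m\ge0$, a positive value of $S_k$ is at least as likely as its negative. Next,
$$F_b''(m)=\tfrac14K(K-1)\,\mathbb E\psi(S_{K-2}),$$
where
$$\psi(x)=\tanh\beta(x+2)+\tanh\beta(x-2)-2\tanh\beta x=\frac{2\sinh2\beta x}{\cosh2\beta x+\cosh4\beta}-\frac{2\sinh2\beta x}{\cosh2\beta x+1}.$$
The function $\psi$ is odd and is negative for $x>0$. Hence $F_b''(m)<0$ for $m>0$. Writing $\mathbb E_0$ for the average at $m=0$, we also get
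$$F_b'''(0)=\tfrac14K(K-1)\,\mathbb E_0[S_{K-2}\psi(S_{K-2})]<0.$$
Finally $a(b)=\mathbb E_0[S_K\tanh\beta S_K]$ has positive derivative. The bounds $x^2-x^4/3\le x\tanh x\le x^2$ and $\mathbb E_0S_K^4\le3K^2$ give $b-b^3/K\le a(b)\le b$, which proves the last assertion. ∎

Taylor expansion in $b$ and $m^2$ now yields
$$\frac{F_b(m)}m=1+a'(b_0)\,(b-b_0-C_Km^2)+O\big((b-b_0)^2+m^4\big).\tag{4}$$
For $b\le b_0$ the iterates of $F_b$ tend to zero. For $b>b_0$ positive iterates tend to the unique positive fixed point $M(b)$, and $M(b)^2\sim(b-b_0)/C_K$ as $b\downarrow b_0$.

Consider a solution of (1) with $\liminf m_t>0$. For large $t$, (3) gives $0<m_{t+1}\le F_b(m_t)$, so $b>b_0\ge1$. Concavity and (3) then give
$$\ln\frac{m_{t+1}}{m_t}\le\frac{m_{t+1}}{m_t}-1\le a(b)-1-\frac{\varepsilon(\rho_t)}{60}.$$
The sums of the left side are bounded. Therefore **retrieval requires**
$$\limsup_tm_t\le M(b),\qquad\limsup_T\frac1T\sum_{t<T}\varepsilon(\rho_t)\le60\,(a(b)-1)=O(b-b_0).\tag{5}$$

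Conversely, let $\pi_m$ be the invariant law of $Q_m$. It is unique and continuous for $0\le m<1$. Since $\Phi\le\tanh b<1$, the intermediate value theorem and (3) show that **a stationary retrieval solution exists if**
$$F_b(m)/m\ge1+2\varepsilon(\pi_m)\quad\text{for some }0<m<1.\tag{6}$$

## 3. The lower bound.

Consider a strongly connected directed multigraph on $n$ vertices, without loops, with positive edge weights $w_e$. Let $\tau_v(w)$ be the sum, over spanning trees directed towards $v$, of the products of their edge weights. The Markov chain tree theorem states that the chain with rates $w_e$ has invariant law proportional to $\tau_v(w)$. Leighton and Rivest used it to bound the performance of finite memories [9].

The next lemma, proved in the Appendix, says that all roots share one budget of sensitivity.

**Lemma 2.** *There are numbers $r_e\ge0$, invariant under the automorphisms of the weighted multigraph, such that $\sum_er_e\le2(n-1)$ and*
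$$\tau_v\big((w_e(1+\lambda_e))_e\big)\le\tau_v(w)\exp\sum_er_e(\lambda_e+\lambda_e^2)\tag{7}$$
*for every vertex $v$ and all $\lambda_e\ge0$.*

A synapse must divide this budget equally among the four values of $(\xi_i,\xi_j)$. That is the source of the sharp constant.

**Lemma 3.** *Let a rule have at most $n$ states, and let $\rho_t$ obey the first equation in (1). If $0\le m_t\le M\le1/2$ for all large $t$, then*
$$\liminf_T\frac1T\sum_{t<T}\varepsilon(\rho_t)\ge\exp\big(-nM-O(nM^2)\big),$$
*with an absolute implicit constant.*

*Proof.* We first remove the time dependence. Choose a sequence of $T$ that realizes the lower limit. Pass to a subsequence along which the time averages of $\rho_t(\alpha)$ and $\rho_t(\alpha)p_u(m_t)$ converge, and write the limits as $\bar\rho(\alpha)$ and $\bar\rho(\alpha)\bar p_u(\alpha)$. If $\bar\rho(\alpha)=0$, set $\bar p_u(\alpha)=1/4$. Each $\bar p_u(\alpha)$ lies in $p_u([0,M])$.

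Form the multigraph on $\Omega$ with an edge $e=(\alpha,\alpha',u)$ whenever $\alpha\ne\alpha'$ and $P_u(\alpha,\alpha')>0$. It is strongly connected. Let $E_u$ be the set of edges labelled $u$, and put
$$w_e=\tfrac14P_u(\alpha,\alpha'),\qquad\bar w_e=\bar p_u(\alpha)P_u(\alpha,\alpha')=w_e\exp x_e.$$
Summing (1) over time shows that the average of $\rho_tQ_{m_t}$ tends to zero. Thus $\bar\rho$ is invariant for the rates $\bar w$, and $\bar\rho(\alpha)\propto\tau_\alpha(\bar w)$. The formula for $p_u$ gives
$$\begin{aligned}0\le x_e&\le2M&&\text{on }E_{++},\\-2M-O(M^2)\le x_e&\le0&&\text{on }E_{--},\\-O(M^2)\le x_e&\le0&&\text{on }E_{+-}\cup E_{-+}.\end{aligned}\tag{8}$$

Let $Z_\pm=\sum_\alpha(1\pm J(\alpha))\tau_\alpha$. Then
$$\varepsilon(\bar\rho)=\frac2{1+\exp D},\qquad D=\ln\frac{Z_+(\bar w)}{Z_-(\bar w)}.\tag{9}$$
Take the numbers $r_e$ of Lemma 2 for the weights $w$, and let $\mu_e=\partial\ln Z_-/\partial\ln w_e$, evaluated at $w$. Applying (7) to a single edge and letting $\lambda_e\to0$ gives $0\le\mu_e\le r_e$.

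The map $(\alpha,\alpha',u)\mapsto(\sigma_g\alpha,\sigma_g\alpha',gu)$ is an automorphism for the weights $w$. It sends $E_u$ to $E_{gu}$ and multiplies $J$ by $g_1g_2$. Writing $r(E)$ and $\mu(E)$ for sums over $E$, we obtain
$$Z_+(w)=Z_-(w)>0,\qquad\mu(E_{++})=\mu(E_{--}),\qquad r(E_{++})=\tfrac14\sum_er_e\le\frac n2.\tag{10}$$

To bound $Z_+(\bar w)$ from above, replace every negative $x_e$ by zero and apply (7):
$$\ln\frac{Z_+(\bar w)}{Z_+(w)}\le\sum_{e\in E_{++}}r_ex_e+O(nM^2).$$
The function $\ln Z_-$ is convex in the logarithms of the weights, so by (8)
$$\ln\frac{Z_-(\bar w)}{Z_-(w)}\ge\sum_e\mu_ex_e\ge\sum_{e\in E_{++}}\mu_ex_e-2M\mu(E_{--})-O(nM^2).$$
Subtract, and use $r_e\ge\mu_e$ together with (10):
$$D\le2M\big[r(E_{++})-\mu(E_{++})+\mu(E_{--})\big]+O(nM^2)\le nM+O(nM^2).$$
The claim follows from (9). ∎

*Proof of Theorem 1(a).* Suppose that a solution retrieves. For large $n$, the first part of (5) shows that eventually $0<m_t\le(2-\eta/2)\ln n/n$. By Lemma 3, the time-averaged error is at least $(1-o(1))\,n^{-2+\eta/2}$. The second part of (5) bounds it by $O(\ln^2n/n^2)$. For large $n$ this is a contradiction. ∎

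## 4. The star rule and its learning stage.

Let $n$ be large, $L=\lfloor(n-1)/4\rfloor$ and $\omega=1/\ln n\le1/4$. The states are a centre and four arms $\{(g,k):1\le k\le L\}$, one for each $g\in\{\pm1\}^2$. The centre is identified with $(g,0)$ for every $g$. The efficacy is $0$ at the centre and $g_1g_2$ on arm $g$. This shape is that of Tsetlin's learning automata [10].

When the synapse is updated with $u=(s_i,s_j)$, it moves from the centre to $(u,1)$. On arm $g$ it moves

* one step outward if $u=g$, unless $k=L$;
* one step inward with probability $1-2\omega$ if $u=-g$;
* one step inward with probability $\omega$ for the other two values of $u$.

Otherwise it stays where it is. The rule is irreducible, and it is symmetric with $\sigma_g(g',k)=(gg',k)$. At overlap $m\in[0,1]$ the probabilities per update are:

| arm | outward | inward |
|---|---|---|
| $++$ | $p=(1+m)^2/4$ | $p'=(1-m)(1-(1-4\omega)m)/4$ |
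| $--$ | $(1-m)^2/4$ | $(1+m)(1+(1-4\omega)m)/4$ |
| $+-$ or $-+$ | $(1-m^2)/4$ | $(1-m^2)/4+\omega m^2$ |

On arm $++$ we have $p-p'\le m$. The inequality $(1-x)/(1+x)\le e^{-2x}$, applied at $x=m$ and $x=(1-4\omega)m$, gives $p'/p\le e^{-4(1-2\omega)m}$. On the other three arms the inward probability is at least $\omega$, and at least the outward probability.

Put $\kappa=4(1-2\omega)m_*-1/L$, so that
$$\kappa L=(2+\eta/2)\ln n+O(1).$$
For large $n$ we have $m_*\le\kappa\le1$ and $\kappa L\ge3$. Let $v(j)=e^{\kappa j}-1-\kappa j$, and note that $v(L)\ge e^{\kappa L}/2$. Define
$$V(++,k)=v(L-k),\qquad V(g,k)=v(L)\Big[1+\frac{k(2L+1-k)}{8L^2}\Big]\quad(g\ne++).$$
The two formulas agree at the centre, and $0\le V\le\frac54v(L)$.

**Lemma 4.** *For $m_*\le m\le1$ we have $Q_mV\le-\gamma V+\kappa^2$, where $\gamma=\omega/(5L^2)$.*

*Proof.* At the tip $(++,L)$ we have $V=0$ and $Q_mV=p'v(1)\le\kappa^2$.

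At an interior state of arm $++$, put $j=L-k$. Since $v$ is increasing, $Q_mV$ decreases with $m$, so it suffices to take $m=m_*$. Then $p-p'e^\kappa\ge p(1-e^{-1/L})\ge1/(8L)$, and
$$Q_mV=-(1-e^{-\kappa})(p-p'e^\kappa)e^{\kappa j}+\kappa(p-p')\le-\frac\kappa{16L}V+\kappa^2.$$

At the centre, $v(L-1)\le e^{-\kappa}v(L)$ because $v(j)e^{-\kappa j}$ is increasing. As $p\ge1/4$,
$$Q_mV\le v(L)\Big[-\frac\kappa8+\frac34\cdot\frac1{4L}\Big]\le-\frac3{16L}V.$$

On the other arms, the function $k(2L+1-k)$ has nonnegative increments and second difference $-2$, and it takes equal values at $L$ and $L+1$. The bounds on the inward probability therefore give, also at $k=L$,
$$Q_mV\le-\frac{2\omega\,v(L)}{8L^2}\le-\gamma V.$$
Since $\kappa/(16L)$ and $3/(16L)$ are both at least $\gamma$, the lemma follows. ∎

*Proof of Theorem 1(b).* Consider the compact convex set
$$\mathcal R=\{(m,\rho):\ m_*\le m\le1,\ \rho(V)\le\kappa^2/\gamma\}.$$
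We show that (1) maps $\mathcal R$ into itself. By Lemma 4,
$$\rho_{t+1}(V)\le(1-q\gamma)\rho_t(V)+q\kappa^2,$$
so the condition on $\rho$ is preserved.

Wherever $J\ne1$ we have $V\ge v(L)$. Hence, on $\mathcal R$,
$$\varepsilon(\rho)\le\varepsilon_*:=\frac{2\kappa^2}{\gamma\,v(L)}=O\big(n^{-2-\eta/2}\ln^3n\big)=o(m_*^2).\tag{11}$$
By (3), $\Phi(m,\rho)\ge F_b(m)-2\varepsilon_*m$, and the right side is concave in $m$. At $m=1$ it exceeds $m_*$. At $m=m_*$ it also exceeds $m_*$, because (4) and monotonicity in $b$ give $F_b(m_*)\ge m_*(1+cm_*^2)$ with $c=c(K,\eta)>0$. Thus $\Phi\ge m_*$ throughout $\mathcal R$, and $\mathcal R$ is invariant. By Brouwer's theorem it contains a stationary solution.

It remains to treat learning. While the pattern is imposed, $u=(+,+)$ at every step. The synapse then moves only towards the tip $(++,L)$. It needs at most $2L$ moves, each of probability at least $q\omega$ per step. After $\lceil n\ln n/q\rceil\ge4L/(q\omega)$ steps, Chernoff's bound shows that it has failed to arrive with probability at most $e^{-L/2}$. For large $n$ this gives
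$$\rho(V)\le\tfrac54e^{\kappa L-L/2}\le\kappa^2/\gamma.$$
Any cue of overlap at least $m_*$ therefore starts the flow in $\mathcal R$. ∎

## 5. Analysis of the product rules.

We now prove Theorem 2. Write $R(m)=(1+m^2)/(1-m^2)$. A product rule receives only two signals, with probabilities $(1\pm m^2)/2$. Repeat the time averaging of Lemma 3 with these two edge labels and reference probabilities $1/2$. Every ratio $\bar w_e/w_e$ lies in $[1-M^2,1+M^2]$, and a spanning tree has at most $n-1$ edges. Since $Z_+(w)=Z_-(w)$, (9) gives
$$\varepsilon(\bar\rho)\ge\frac2{1+R(M)^{n-1}}.\tag{12}$$
For constant $m_t$ this is the Hellman–Cover bound [6].

Suppose that $b-b_0\le(1-\eta)C_K\ln n/(2n)$. By (5), a retrieving solution allows the choice $M^2=(1-\eta/2)\ln n/(2n)$. Then (12) gives an error of at least $n^{-1+\eta/2-o(1)}$. This contradicts the bound $O(\ln n/n)$ in (5).

For the matching example we use the automaton of [6]. It is the counter, with the probability of leaving either end multiplied by a small $\zeta>0$. By detailed balance, $\pi_m(\alpha)$ is proportional to $R^{-\alpha}$ in the interior and to $R^{-\alpha}/\zeta$ at the ends. Hence
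$$\varepsilon(\pi_m)\to\frac2{1+R(m)^{n-1}}\qquad(\zeta\to0).$$
At $m^2=(1+\eta/2)\ln n/(2n)$ a small $\zeta$ gives $\varepsilon(\pi_m)=O(n^{-1-\eta/2})$. By (4), condition (6) then holds at $b=b_0+(1+\eta)C_K\ln n/(2n)$. This proves the first statement.

For the counter itself, $\pi_m(\alpha)\propto R^{-\alpha}$ and
$$\varepsilon(\pi_m)=\frac2{n-1}\Big[\frac1{R-1}-\frac n{R^n-1}\Big].$$
At $m=M:=n^{-1/4}$ this equals $(1+o(1))n^{-1/2}$. Thus (6) holds at $b=b_0+Cn^{-1/2}$ for a large constant $C$.

If instead $b\le b_0+cn^{-1/2}$ with $c$ small, a retrieving solution eventually has $m_t\le M$. Detailed balance for the averaged rates gives $\bar\rho(\alpha+1)\ge\bar\rho(\alpha)/R(M)$. So $\bar\rho/\pi_M$ is nondecreasing in $\alpha$, and $\varepsilon(\bar\rho)\ge\varepsilon(\pi_M)$. For small $c$ this contradicts (5). ∎

The gain is already visible at $n=3$. For $K=\infty$ and $\zeta\to0$, the stationarity condition of the modified counter is
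$$b=\frac{(1+m^4)\operatorname{artanh}m}{2m^3}.$$
At $m=0.78$ this is below $1.51$, against the value $1.8$ of [1].

## 6. The synaptic correlations.

Equations (1) neglect correlations. We now show that the threshold (2) also has a meaning in the microscopic network.

Fix a rule and $b$, take $\xi\equiv1$, and consider a sequence of networks with $K\to\infty$. Each neuron has $K$ distinct inputs other than itself. Put $m_i(t)=\tanh\beta h_i(t-1)$. We say that the networks *hold the pattern at overlap* $m>0$ if there are times $T$ with $qT\to\infty$ and
$$\Delta:=\sup_i\max_{1\le t\le T}\mathbb E|m_i(t)-m|\to0.$$
This describes a homogeneous state that survives many updates of each synapse.

**Theorem 3.** *(a) For any wiring, any $q$ and any initial state, holding the pattern at overlap $m$ implies*
$$m=\tanh\big(bm\,\pi_m(J)\big).\tag{13}$$

*(b) Conversely, let $m>0$ satisfy (13) and $b(1-m^2)<1$. Take the strongly diluted limit $N\to\infty$ first, so that the ancestors of a neuron form a $K$-ary tree [11]. Let $q\to0$ as $K\to\infty$. Then the network started from independent neurons of mean $m$ and independent synapses of law $\pi_m$ holds the pattern at overlap $m$.*

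*Proof.* Condition on the neurons before time $t$ and the synapses up to time $t$. The $s_j(t)$ are then independent, with means $m_j(t)$. Writing $J_{ij}=J(\alpha_{ij}(t))$ and $X_i=K^{-1}\sum_jJ_{ij}$, we have
$$\beta h_i(t)=bmX_i+\frac bK\sum_jJ_{ij}\,(m_j(t)-m)+N_i,\qquad\mathbb E|N_i|\le\frac b{\sqrt K}.\tag{14}$$

(a) The law of any one synapse satisfies $\rho_{t+1}-\rho_t=q\rho_tQ_m+O(q\Delta)$. Its time average therefore satisfies $\bar\rho Q_m=O(\Delta+1/(qT))$. Since $m\le\tanh b<1$, irreducibility gives $\bar\rho\to\pi_m$, uniformly over the synapses. Also $\mathbb E|\beta h_i(t)-\operatorname{artanh}m|=O(\Delta)$ for $t<T$, because $|\beta h_i|\le b$. Taking expectations in (14) and averaging over time gives (13).

(b) Put $m_i(0)=m$ and $\Delta_t=\mathbb E|m_i(t)-m|$, which does not depend on $i$. Fix $A$ and let $t\le A/q$.

Generate $s_i(t)$ by comparing a uniform variable with $(1+m_i(t))/2$, and generate $s_i^*(t)$ by comparing the same variable with $(1+m)/2$. Let the starred neurons drive synapses $\alpha^*_{ij}$ with the same initial states and synaptic noise. Then
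$$\Pr[\alpha_{ij}(t)\ne\alpha^*_{ij}(t)]\le q\sum_{t'<t}\Delta_{t'}.$$
Each starred synapse has law $\pi_m$. Two of them entering the same neuron form a Markov chain with matrix $I+q(Q_m\otimes I+I\otimes Q_m)+O(q^2)$. Their joint law thus stays within $O(q^2t)=O(Aq)$ of $\pi_m\otimes\pi_m$. The variance of $X_i^*$ therefore tends to zero, and
$$\mathbb E|X_i-\pi_m(J)|\le o(1)+2q\sum_{t'<t}\Delta_{t'}.$$

On the tree, the trajectories of the $K$ inputs are independent. Hence $K^{-1}\sum_j|m_j(t)-m|$ differs from $\Delta_t$ by $O(K^{-1/2})$ in mean. Equations (13) and (14) now give
$$|\beta h_i(t)-\operatorname{artanh}m|\le b\Delta_t+W,\qquad W\ge0,\qquad\mathbb EW\le o(1)+2bq\sum_{t'<t}\Delta_{t'}.$$
Since $b(1-m^2)<1$ and $\tanh$ is 1-Lipschitz, there are constants $\vartheta<1$ and $\Delta^0>0$ such that
$$\Delta_{t+1}\le\vartheta\Delta_t+\mathbb EW\qquad\text{whenever }\Delta_t\le\Delta^0.$$
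Starting from $\Delta_0=0$, Gronwall's inequality for the running maximum gives $\Delta_t\le o(1)\exp[2bA/(1-\vartheta)]$. In particular the restriction $\Delta_t\le\Delta^0$ remains valid for large $K$. Letting $A\to\infty$ slowly enough completes the proof. ∎

By part (a), the lower bound in (2) applies to such states on every wiring, including the fully connected one. Part (b) applies to the stationary solution of the star rule in $\mathcal R$. Indeed, for large $n$, (11) and (13) give
$$b(1-m^2)=\frac{(1-m^2)\operatorname{artanh}m}{m\,(1-\varepsilon(\pi_m))}\le\frac{1-2m^2/3}{1-\varepsilon_*}<1.$$

## 7. Conclusions.

Within the flow equations of [1], for $K\ge10$, we have determined the price of permanent plasticity to leading order in the number of synaptic states. The excess critical coupling falls from order $n^{-1/2}$ for the counter to order $\ln n/n$ for the best product rule. It falls further, to $(4C_K+o(1))(\ln n/n)^2$, when the synapse reads the two neurons separately. No irreducible symmetric rule does better, even with an overlap that oscillates while staying positive.

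The exact optimum at a given $n$ remains open, as does the number of patterns that the star rule can store. The microscopic theorem concerns homogeneous states on time scales long compared with $1/q$. It does not assert that a finite network remembers forever.

## Appendix

We prove Lemma 2. The bound on $\sum_er_e$ is a version of Foster's network theorem, which Tetali extended to Markov chains [12]. The matrix $Y$ below is a directed analogue of the transfer current matrix [13].

Let $\pi$ be the invariant law for the rates $w$. Multiply the weights of all edges leaving $x$ by $\pi(x)$. This multiplies both sides of (7) by $\prod_{x\ne v}\pi(x)$. We may therefore assume that the weights are *balanced*: at each vertex the total incoming and outgoing weights are equal.

Let $\chi_x$ be the unit vector at $x$. For $e=(x\to y)$ put $d_e=\chi_x-\chi_y$, and define the Laplacian
$$\mathcal L=\sum_{e=(x\to y)}w_e\,\chi_xd_e^{\mathsf T}.$$
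Let $B$ be the matrix with columns $\sqrt{w_e}\,d_e$. Balance gives
$$\mathcal L\mathbf 1=\mathcal L^{\mathsf T}\mathbf 1=0,\qquad\mathcal L+\mathcal L^{\mathsf T}=BB^{\mathsf T}.$$
By connectivity, $BB^{\mathsf T}$ is positive definite on $H=\mathbf 1^\perp$. So $\mathcal L$ is invertible on $H$.

By the matrix-tree theorem, $\tau_v$ is the principal minor of $\mathcal L$ obtained by deleting $v$. For balanced weights the invariant law is uniform, so these minors are equal. Their sum is the determinant on $H$. Thus
$$\det\nolimits_H\mathcal L=n\,\tau_v(w)\quad\text{for every }v.\tag{15}$$

Define $Y=B^{\mathsf T}\mathcal L^{-1}B$ and $r_e=Y_{ee}$. This construction is invariant under automorphisms. We have
$$YY^{\mathsf T}=B^{\mathsf T}\mathcal L^{-1}(\mathcal L+\mathcal L^{\mathsf T})\mathcal L^{-\mathsf T}B=Y+Y^{\mathsf T}.$$
Hence row $e$ of $Y$ has squared norm $2r_e$, and $r_e\ge0$. The same identity says that $I-Y$ is orthogonal, so the eigenvalues of $Y$ have modulus at most $2$. As $Y$ has rank at most $n-1$,
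$$\sum_er_e=\operatorname{tr}Y\le2(n-1).$$

Now increase each weight $w_e$ by $\lambda_ew_e$, and also add the reverse of $e$ with weight $\lambda_ew_e$. The reverse edges can only increase $\tau_v$, and they restore balance. The new Laplacian is $\mathcal L+B\Lambda B^{\mathsf T}$, with $\Lambda=\operatorname{diag}(\lambda_e)$. By (15) and Sylvester's determinant identity,
$$\frac{\tau_v(w(1+\lambda))}{\tau_v(w)}\le\frac{\det_H(\mathcal L+B\Lambda B^{\mathsf T})}{\det_H\mathcal L}=\det(I+\Lambda Y).$$
Row $e$ of $I+\Lambda Y$ has squared norm $1+2r_e(\lambda_e+\lambda_e^2)$. Hadamard's inequality gives
$$\det(I+\Lambda Y)\le\prod_e\big[1+2r_e(\lambda_e+\lambda_e^2)\big]^{1/2}\le\exp\sum_er_e(\lambda_e+\lambda_e^2).\qquad∎$$
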